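# Large deviation for perturbed lasso diffusions: a planarity criterion and a sharp gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dermoune, Es-Sebaiy and Ouknine carried the rate function of Boué, Dupuis and Ellis from one hyperplane of discontinuity to the lasso diffusion. We study how far their formula extends to
$$dx^\varepsilon=\{-A^\top(Ax^\varepsilon-y)+g(\operatorname{sgn}x^\varepsilon)\}dt+\varepsilon\,dw$$
in $\mathbb R^d$, where $A$ has rank $d$. The lasso is the case $g(s)=-\mu s$. When the jumps of $g$ are diagonally dominant, the formula holds for all $y$ and all starting points if and only if the four values of $g$ around each face of codimension two are coplanar. Suppose that one such quadruple is not coplanar, and that the normal jumps are attracting and at least $2\mu$. Then the worst error in the Laplace principle, over $y$, the starting point and the test functional, is at least $\mu^2$, however close $g$ is to the lasso. This constant is sharp. For $d\ge3$ and generic $g$ tending to the lasso, the worst error lies between $(d-2)\mu^2/2-o(1)$ and $(d-1)\mu^2/2+o(1)$.

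## 1 Introduction

Fix an $n\times d$ matrix $A$ and a number $\mu>0$. For $y\in\mathbb R^n$ put $F(x)=-A^\top(Ax-y)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$ norm, and $\Sigma=\{-1,1\}^d$. The $i$-th coordinate of $\operatorname{sgn}x\in\Sigma$ is $1$ if $x_i>0$ and $-1$ otherwise. Given a map $g:\Sigma\to\mathbb R^d$, we consider
$$dx^\varepsilon=\{F(x^\varepsilon)+g(\operatorname{sgn}x^\varepsilon)\}dt+\varepsilon\,dw,\qquad x^\varepsilon(0)=x(0),\quad t\in[0,1].\tag{1}$$
Brownian motion with a bounded measurable drift has a unique strong solution [14], and by localization so has (1). The choice $g(s)=-\mu s$ gives the lasso diffusion of [6].

Set
$$\Sigma(x)=\{s\in\Sigma:\ s_ix_i\ge0\text{ for all }i\},\qquad \operatorname{Sgn}(x)=\operatorname{conv}\Sigma(x),\qquad K(x)=\operatorname{conv}g(\Sigma(x)).$$
For an absolutely continuous path $\varphi$ starting at $x(0)$, let
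$$I(\varphi)=\frac12\int_0^1\operatorname{dist}\big(\dot\varphi(t)-F(\varphi(t)),\,K(\varphi(t))\big)^2dt,\tag{2}$$
and let $I=+\infty$ on other paths. This is the least cost of producing the velocity $\dot\varphi$ when time can be shared freely among the orthants that touch $\varphi$.

For a bounded continuous $h$ on $C([0,1],\mathbb R^d)$, put
$$H^\varepsilon(h)=-\varepsilon^2\ln\mathbb E\,e^{-h(x^\varepsilon)/\varepsilon^2},\qquad H^0(h)=\inf_\varphi\{I(\varphi)+h(\varphi)\}.$$
The result of [6] is that $H^\varepsilon(h)\to H^0(h)$ for the lasso. (We keep the factor $\frac12$, which is omitted in the final statement of [6].) For general $g$ we measure the error of formula (2) by
$$\mathcal E(g)=\sup_{y,\;x(0),\;h}\ \limsup_{\varepsilon\to0}|H^\varepsilon(h)-H^0(h)|.$$
The level sets of $I$ are compact (Section 2). Hence $\mathcal E(g)=0$ exactly when the large deviation principle holds with rate function $I$ for all $y$ and $x(0)$, see [7].

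Two elements of $\Sigma$ are *adjacent* if they differ in exactly one coordinate. A *square* is a set of four elements obtained by fixing all coordinates but two. It is *planar* if the four corresponding values of $g$ lie in an affine plane. The jump of the drift across $\{x_i=0\}$ is
$$J^i(s)=g(s_1,\dots,-1,\dots,s_d)-g(s_1,\dots,1,\dots,s_d),$$
with $\mp1$ in position $i$. For the lasso, $J^i=2\mu e_i$. We call $g$ *dominant* if, for all $i$ and $s$,
$$J^i(s)\in C_i:=\Big\{u\in\mathbb R^d:\ u_i>\sum_{j\ne i}|u_j|\Big\}.$$
The dominant maps form an open convex cone containing the lasso.

**Theorem 1.** *If $g$ is dominant and all its squares are planar, then $\mathcal E(g)=0$ for every $A$.*

**Theorem 2.** *Let $A$ have rank $d$. Suppose that $J^i_i(s)\ge2\mu$ for all $i,s$, and that some square is not planar.*

*1) We have $\mathcal E(g)\ge\mu^2$.*

*2) There are $y$, $x(0)$ and $c,\delta>0$ such that $I$ vanishes on the constant path $x(0)$, while*
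$$\mathbb P\Big(\sup_{t\le1}\|x^\varepsilon(t)-x(0)\|\le\delta\Big)\le e^{-c/\varepsilon^2}\quad\text{for all }\varepsilon>0.$$

*3) The constant in 1) is sharp for every $d\ge3$. For $\eta>0$, the map*
$$g(s)=-\mu s+\eta\,s_1s_2\,e_3\tag{3}$$
*satisfies the hypotheses, and $\mu^2\le\mathcal E(g)\le\mu^2+\eta^2/2$.*

Taking for $2\mu$ the smallest normal jump of $g$, we obtain a criterion.

**Corollary.** *Let $A$ have rank $d$ and let $g$ be dominant. The large deviation principle with rate function (2) holds for all $y$ and $x(0)$ if and only if all squares are planar.*

For almost every small perturbation of the lasso, the error is proportional to the dimension. We call $g$ *generic* if any $d+1$ of its $2^d$ values are affinely independent. Generic maps form an open set of full measure.

**Theorem 3.** *Let $d\ge3$, let $A$ have rank $d$, and suppose that $\eta:=\max_s\|g(s)+\mu s\|<\mu/\sqrt d$.*

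*1) We have $\mathcal E(g)\le\frac12(d-1)\mu^2+\sqrt d\,\mu\eta$.*

*2) If $g$ is generic, then $\mathcal E(g)\ge\frac12(d-2)\mu^2-4\sqrt d\,\mu\eta$.*

*3) If $g(s)=-\mu s+\theta(s_1+\dots+s_{d-1})^2e_d$ with $\theta>0$, then $\mathcal E(g)\ge\frac12(d-1)\mu^2$.*

The supremum over $y$ matters here. Our lower bounds on $\mathcal E$ use data that grow as $g$ approaches the lasso. Section 7 shows that, with bounded data, formula (2) is already wrong at first order in $\eta$ for the map (3).

The case of one hyperplane was treated in [4] and [5]; see [12] for a proof by viscosity solutions. Monotone drifts, including the lasso, are covered by [13]. Their jumps are normal to the hyperplanes, which Theorem 1 does not require. Upper bounds of the type (2) go back to [8], and they are known not to be tight in general. For lattice models with intersecting discontinuities, [2] gives sufficient conditions for a finite dimensional formula, and [11] describes the rate function by spectral quantities.

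It is also classical that the sliding velocity of Filippov [9] is ambiguous in codimension two. The multilinear interpolation used below is the blending of [1], and dominance is analogous to the condition of [10] for reflected Brownian motion. To our knowledge, the criterion and the bounds on $\mathcal E$ are new.

## 2 Limit as $\varepsilon\to0$

For $v\in L^2([0,1],\mathbb R^d)$ we consider the inclusion
$$\dot\varphi\in F(\varphi)+K(\varphi)+v,\qquad\varphi(0)=x(0).\tag{4}$$
Projecting on $K(\varphi(t))$ shows that $I(\varphi)$, when finite, is the minimum of $\frac12\int_0^1\|v\|^2dt$ over the $v$ for which (4) holds. The first lemma is standard.

**Lemma 1.** *Let $v_k\to v$ weakly in $L^2$ and let $\zeta_k\to0$ uniformly. Suppose that the continuous paths $x_k$ satisfy*
$$x_k(t)=x(0)+\int_0^t\{F(x_k)+\kappa_k+v_k\}\,du+\zeta_k(t),\qquad\kappa_k(t)\in K(x_k(t))\ \text{a.e.}$$
*Then a subsequence converges uniformly to a solution of (4).*

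**Proof.** The $x_k$ are uniformly bounded by Gronwall's lemma, and the $x_k-\zeta_k$ are equicontinuous. Along a subsequence, $x_k\to\varphi$ uniformly and $\kappa_k\to\kappa$ weakly in $L^2$. For each $t$ we have $K(x_k(t))\subset K(\varphi(t))$ when $k$ is large. By Mazur's lemma, $\kappa(t)\in K(\varphi(t))$ a.e. ∎

With $\zeta_k=0$, the lemma shows that $I$ has compact level sets.

Let $G:[-1,1]^d\to\mathbb R^d$ be the extension of $g$ which is affine in each variable. Then $G(\operatorname{Sgn}(x))\subset K(x)$. The vector $-2\partial_iG(\sigma)$ is an average of the jumps $J^i(s)$, so it belongs to $C_i$ when $g$ is dominant.

**Lemma 2.** *Let $g$ be dominant with planar squares. Then*

*1) $K(x)=G(\operatorname{Sgn}(x))$ for every $x$;*

*2) the inclusion (4) has at most one solution.*

**Proof.** 1) Consider a face of $\Sigma$, obtained by fixing the coordinates outside a nonempty set $D$. Take a vertex $s^0$ of this face and put
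$$V=g(s^0)+\operatorname{span}\{J^i(s^0):i\in D\}.$$
A strictly diagonally dominant matrix is invertible. Hence $\dim V=|D|$, and the coordinate projection onto $\mathbb R^D$ is injective on $V$.

We claim that $g$ maps the face into $V$, and argue by induction on the number of coordinates in which $s$ differs from $s^0$. The claim is clear when this number is at most one. Otherwise $s$ belongs to a square whose three other vertices are closer to $s^0$. Their images lie in $V$, and by dominance they are not collinear. Planarity gives $g(s)\in V$.

Apply this to the face $\Sigma(x)$, the case of a single vertex being trivial. Projection onto $\mathbb R^D$ preserves dominance and planarity. It therefore suffices to prove 1) for $x=0$.

By the claim, each facet $\{s_i=\pm1\}$ is mapped into a hyperplane. Let $\nu\ne0$ be its normal. If $|\nu_j|=\max_l|\nu_l|$, then $\nu_j(\nu\cdot u)>0$ for all $u\in C_j$. For each $j\ne i$, the vector $\nu$ is orthogonal to an element of $C_j$. So the maximum is attained at $j=i$, and $\nu\cdot J^i(s)$ has the same sign for all $s$. The hyperplane thus supports $K(0)$. It follows that $G$ maps the boundary of the cube into the boundary of $K(0)$.

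The Jacobian of $G$ is invertible, so $U=G((-1,1)^d)$ is open and nonempty. Moreover
$$U=G([-1,1]^d)\cap\operatorname{int}K(0),$$
so $U$ is relatively closed in $\operatorname{int}K(0)$. By connectedness $U=\operatorname{int}K(0)$. Taking closures proves 1).

2) Let $\varphi,\varphi'$ be two solutions. By 1), for a.e. $t$ there are $\sigma\in\operatorname{Sgn}(\varphi(t))$ and $\sigma'\in\operatorname{Sgn}(\varphi'(t))$ such that
$$\dot\varphi-\dot\varphi'=F(\varphi)-F(\varphi')+G(\sigma)-G(\sigma').$$
Integrating the gradient of $G$ along a segment gives
$$G(\sigma)-G(\sigma')=-\sum_i(\sigma_i-\sigma_i')u^i,\qquad u^i\in C_i.$$
Let $\theta_i=\pm1$ be the sign of $\varphi_i-\varphi_i'$ if this number is nonzero, and a sign of $\sigma_i-\sigma_i'$ otherwise. In both cases $\theta_i(\sigma_i-\sigma_i')=|\sigma_i-\sigma_i'|$. Hence $(\sigma_i-\sigma_i')\,\theta\cdot u^i\ge0$ for every $i$. Since $\dot\varphi_i=\dot\varphi_i'$ a.e. on $\{\varphi_i=\varphi_i'\}$, we obtain
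$$\frac d{dt}\|\varphi-\varphi'\|_1=\theta\cdot(\dot\varphi-\dot\varphi')\le\|F(\varphi)-F(\varphi')\|_1\quad\text{a.e.}$$
Gronwall's lemma gives $\varphi=\varphi'$. ∎

## 3 Preliminary results

Let $O_s=\{z:\ s_iz_i>0\text{ for all }i\}$. For $a\in\mathbb R^d$ and a smooth function $W$, put
$$\mathcal H(a,W)=a\cdot\nabla W+\tfrac12\|\nabla W\|^2+\tfrac12\Delta W.$$

I) We first construct a test function. Two orthants which are not adjacent meet in codimension at least two. Near such a set, a logarithmic corrector absorbs the cost of smoothing a kink.

**Lemma 3.** *Let $T\subset\Sigma$ contain no two adjacent elements, and let $q:T\to\mathbb R^d$ have the form*
$$q_i(s)=\alpha_is_i+c_i,\qquad\alpha,c\in\mathbb R^d.\tag{5}$$
*For any $a:T\to\mathbb R^d$ and $\tau>0$ there is a smooth $W$, with bounded first and second derivatives, such that*
$$\mathcal H(a(s),W)\le a(s)\cdot q(s)+\tfrac12\|q(s)\|^2+\tau\quad\text{on }O_s,\ \text{for all }s\in T.\tag{6}$$

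**Proof.** Choose a smooth function $\chi$ equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-1]$. Put
$$\chi_s(z)=\prod_i\chi(s_iz_i),\qquad N(z)=\sum_i\alpha_i\sqrt{1+z_i^2}+c\cdot z,$$
$$\Theta(z)=N(z)+\sum_{s\in T}\chi_s(z)\{q(s)\cdot z-N(z)\}.$$
The expression in braces is bounded on the support of $\chi_s$. Hence $\Theta$ has bounded first and second derivatives.

Let $Z$ be the closed set of points having at least two coordinates in $[-1,1]$. Take $s\in T$ and $z\in O_s\setminus Z$. Any other $s'\in T$ differs from $s$ in at least two coordinates, and $|z_j|>1$ for one of them. So $\chi_{s'}(z)=0$, and
$$\Theta(z)=q(s)\cdot z\quad\text{on }O_s\setminus Z.$$

Let $B=\sup|\Delta\Theta|$ and $C=3B+3$. For $\rho>0$ and $i<j$ define
$$R_{ij}^2=z_i^2+z_j^2,\qquad\psi_{ij}=-C\rho\ln(1+R_{ij}^2/\rho^2),$$
$$\psi=\sum_{i<j}\psi_{ij},\qquad W(z)=\rho\,\Theta(z/\rho)+\psi(z).$$
We have
$$\|\nabla\psi_{ij}\|=\frac{2C\rho R_{ij}}{\rho^2+R_{ij}^2}\le C,\qquad\Delta\psi_{ij}=-\frac{4C\rho^3}{(\rho^2+R_{ij}^2)^2}\le0.$$
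Thus $\nabla W$ is bounded uniformly in $\rho$. The second derivatives of $W$ are bounded for each fixed $\rho$.

On $\rho Z$ some $R_{ij}^2$ is at most $2\rho^2$, so
$$\Delta W\le\frac B\rho-\frac{4C}{9\rho}\le-\frac1\rho.$$
Hence (6) holds on this set when $\rho$ is small.

On $O_s\setminus\rho Z$, writing $a=a(s)$ and $q=q(s)$, we have
$$\begin{aligned}\mathcal H(a,W)-a\cdot q-\tfrac12\|q\|^2&=(a+q)\cdot\nabla\psi+\tfrac12\|\nabla\psi\|^2+\tfrac12\Delta\psi\\&\le\frac\tau2+\frac12\sum_{i<j}\big(M\|\nabla\psi_{ij}\|^2+\Delta\psi_{ij}\big).\end{aligned}$$
Here we used the Young and Cauchy–Schwarz inequalities, and $M>0$ does not depend on $\rho$. Each term of the sum equals
$$\frac{4C\rho^2(MCR_{ij}^2-\rho)}{(\rho^2+R_{ij}^2)^2}.$$
This is nonpositive if $R_{ij}^2\le\rho/(MC)$. Otherwise it is at most $4MC^2\rho^2/R_{ij}^2\le4M^2C^3\rho$. So (6) holds here too when $\rho$ is small. ∎

II) Test functions bound the probability of staying near the starting point. We write $I(x^*)$ for the value of (2) on the constant path $x^*=x(0)$.

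**Lemma 4.** *Let $x(0)=x^*$ and $\lambda>0$. Let $W$ be smooth with bounded gradient, and suppose that*
$$\mathcal H(F(x^*)+g(s),W)\le-\lambda\quad\text{on }O_s,\ \text{for all }s\in\Sigma(x^*).$$
*Then there is $C$ such that, for all small $\delta>0$ and all $\varepsilon>0$,*
$$\mathbb P\Big(\sup_{t\le1}\|x^\varepsilon(t)-x^*\|\le\delta\Big)\le e^{-(\lambda-C\delta)/\varepsilon^2}.\tag{7}$$
*Consequently $\mathcal E(g)\ge\lambda-I(x^*)$.*

**Proof.** Put $Y=x^\varepsilon/\varepsilon^2$ and $M_t=\varepsilon^{-1}\int_0^t\nabla W(Y)\cdot dw$. Itô's formula gives
$$M_1-\tfrac12\langle M\rangle_1=W(Y_1)-W(Y_0)-\frac1{\varepsilon^2}\int_0^1\mathcal H\big(F(x^\varepsilon)+g(\operatorname{sgn}x^\varepsilon),W\big)(Y_t)\,dt.$$
The hypothesis extends to the closed orthants by continuity. On the event in (7), with $\delta$ small, we have $\operatorname{sgn}x^\varepsilon(t)\in\Sigma(x^*)$ for all $t$. Since $F$ and $W$ are Lipschitz, the right side is then at least $(\lambda-C\delta)/\varepsilon^2$. The exponential of the left side has mean one, so Markov's inequality gives (7).

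Now take $h(\varphi)=\lambda\min\{1,\ \delta^{-1}\sup_t\|\varphi(t)-x^*\|\}$. Then $H^0(h)\le I(x^*)$, while (7) gives
$$\mathbb E\,e^{-h(x^\varepsilon)/\varepsilon^2}\le2e^{-(\lambda-C\delta)/\varepsilon^2}.$$
Hence $\liminf_{\varepsilon\to0}H^\varepsilon(h)\ge\lambda-C\delta$. Let $\delta\to0$. ∎

## 4 The variational representation

We work on the Wiener space with its completed filtration. Let $\mathcal A$ be the set of progressively measurable $v$ with $\mathbb E\int_0^1\|v\|^2dt<\infty$. Let $x^{\varepsilon,v}$ solve (1) with $v(t)$ added to the drift. Since (1) has a unique strong solution, the formula of Boué and Dupuis [3, 4] applies: for bounded measurable $h$,
$$H^\varepsilon(h)=\inf_{v\in\mathcal A}\mathbb E\Big[\frac12\int_0^1\|v\|^2dt+h(x^{\varepsilon,v})\Big].\tag{8}$$
Below, limits as $\varepsilon\to0$ are taken along an arbitrary sequence.

## 5 Large deviation: upper bound

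### 5.1 The bound by $I$

For every $g$ and every bounded continuous $h$,
$$\liminf_{\varepsilon\to0}H^\varepsilon(h)\ge H^0(h).\tag{9}$$
To see this, choose $v^\varepsilon$ within $\varepsilon$ of the infimum in (8), and fix a Brownian path. Consider a subsequence along which $\frac12\int\|v^\varepsilon\|^2dt+h(x^{\varepsilon,v^\varepsilon})$ has a finite limit. Along a further subsequence $v^\varepsilon\to v$ weakly, and by Lemma 1 the paths converge to a solution $\varphi$ of (4). The limit is therefore at least $I(\varphi)+h(\varphi)\ge H^0(h)$. Fatou's lemma gives (9).

### 5.2 A stronger bound at corners

The bound (9) can be improved when a face of $K(x^*)$ is spanned by orthants which are not adjacent. A strong force normal to that face confines the cheapest way of staying at $x^*$ to those orthants. Formula (2) charges nothing for this confinement.

**Proposition 1.** *Let $A$ have rank $d$ and let $x^*,\ell\in\mathbb R^d$. Let $T$ be the set of maximizers of $s\mapsto\ell\cdot g(s)$ on $\Sigma(x^*)$, and suppose that $T$ contains no two adjacent elements. Take $m\in\operatorname{conv}g(T)$ and $q$ of the form (5), and put*
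$$\gamma=\min_{s\in T}\Big\{(m-g(s))\cdot q(s)-\tfrac12\|q(s)\|^2\Big\}.$$
*Then $\mathcal E(g)\ge\gamma$. If moreover $\gamma>0$, $x(0)=x^*$ and $F(x^*)=-m$, then $I(x^*)=0$ and (7) holds for some $\lambda>0$.*

**Proof.** We may assume $\gamma>0$. Put $a(s)=g(s)-m$, fix $\tau\in(0,\gamma)$, and take $W$ from Lemma 3.

For $s\in T$ we have $\ell\cdot a(s)=0$, and $\mathcal H(a(s),W)\le-\gamma+\tau$ on $O_s$. For $s\in\Sigma(x^*)\setminus T$ we have $\ell\cdot a(s)<0$, and $\mathcal H(a(s),W)$ is bounded. Hence, for a large $k>0$,
$$\mathcal H(a(s),W)+k\,\ell\cdot a(s)\le-\gamma+\tau\quad\text{on }O_s,\ \text{for all }s\in\Sigma(x^*).\tag{10}$$

Since $A^\top$ is onto, we can choose $y$ such that $F(x^*)=-m-k\ell$. The projection of $m+k\ell$ on $K(x^*)$ is $m$, so $I(x^*)=\frac12k^2\|\ell\|^2$. For $V(z)=W(z)+k\,\ell\cdot z$, expanding the square gives
$$\mathcal H(F(x^*)+g(s),V)=\mathcal H(a(s),W)+k\,\ell\cdot a(s)-\tfrac12k^2\|\ell\|^2.$$
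So Lemma 4 applies to $V$ with $\lambda=I(x^*)+\gamma-\tau$. This gives $\mathcal E(g)\ge\gamma-\tau$, and $\tau$ is arbitrary.

Suppose instead that $F(x^*)=-m$. Then $I(x^*)=0$ and $F(x^*)+g(s)=a(s)$. By (10), for $\theta>0$ and $s\in\Sigma(x^*)$,
$$\mathcal H(a(s),\theta V)\le-\theta(\gamma-\tau)+\tfrac12\theta^2\sup\|\nabla V\|^2\quad\text{on }O_s.$$
The right side is negative for small $\theta$, and Lemma 4 applies to $\theta V$. ∎

**Proof of Theorem 2, parts 1) and 2).** After renumbering, a nonplanar square has free coordinates $1$ and $2$. Let $x_1^*=x_2^*=0$, and let the other coordinates of $x^*$ be the fixed signs of the square. Then $\Sigma(x^*)$ is this square. Showing only the first two signs, put
$$D=g(-,-)-g(+,+),\qquad D'=g(-,+)-g(+,-).$$
Each of $D_1+D_1'$ and $D_2-D_2'$ is a sum of two normal jumps, hence is at least $4\mu$. Therefore
$$D_1^2+D_2^2+D_1'^2+D_2'^2\ge16\mu^2.$$
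One of the two diagonals $T=\{s,s'\}$ of the square thus satisfies
$$\sum_{i=1,2}(g_i(s)-g_i(s'))^2\ge8\mu^2.$$

The four values of $g$ on the square are affinely independent, so $T$ is the set of maximizers of some $\ell\cdot g$. Let $m=\frac12(g(s)+g(s'))$. Let $q(s)$ be the vector $m-g(s)$ with coordinates $3,\dots,d$ replaced by zero, and let $q(s')=-q(s)$. This has the form (5) with $c=0$. We get $\gamma=\frac12\|q(s)\|^2\ge\mu^2$, and Proposition 1 gives both statements. ∎

**Proof of Theorem 3, part 3).** Take $x^*=\ell=e_d$. The maximizers are the two vectors with $s_1=\dots=s_{d-1}$ and $s_d=1$. They are not adjacent because $d\ge3$. Let $m$ be the midpoint of their images and let $q(s)=\mu(s-e_d)$. Then $m-g(s)=q(s)$ on $T$, so $\gamma=\frac12(d-1)\mu^2$. ∎

**Proof of Theorem 3, part 2).** Take $x^*=e_d$. Start from the average of $g$ over $\Sigma(e_d)$, and move in the direction $e_d$ to a boundary point $m^0$ of $K(e_d)$. Choose a supporting hyperplane at $m^0$. Let $T_0$ be the set of $s\in\Sigma(e_d)$ such that $g(s)$ lies on it.

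Since $g$ is generic, these points are affinely independent. They span a face of $K(e_d)$ which is a simplex. Every face of a polytope is exposed, so every nonempty subset of $T_0$ is the set of maximizers of some $\ell\cdot g$ on $\Sigma(e_d)$.

Write $m^0=\sum_{s\in T_0}p_sg(s)$ with a probability vector $p$. Comparing the first $d-1$ coordinates with those of the average of $g$ gives
$$\Big\|\sum_sp_ss-e_d\Big\|\le2\eta/\mu.$$

Next we remove adjacent pairs. Split $T_0$ into two classes according to the sign of $\prod_is_i$. Adjacent vectors belong to different classes, and one class has mass at most $\frac12$. Delete each element of this class which has a neighbour in $T_0$, and transfer its mass to such a neighbour. The remaining set $T_1$ has no two adjacent elements. Neighbours are at distance $2$, so the barycentre has moved by at most $1$.

Let $\bar s$ be the point of $\operatorname{conv}T_1$ nearest to $e_d$. Then $\|\bar s-e_d\|\le1+2\eta/\mu$. Write $\bar s=\sum_{s\in T}p_s's$ as a convex combination with positive weights, where $T\subset T_1$. For $s\in T$, the vector $s-\bar s$ is orthogonal to $\bar s-e_d$. Hence
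$$d-1-(1+2\eta/\mu)^2\le\|s-\bar s\|^2\le d-1.$$

Take $m=\sum_{s\in T}p_s'g(s)$ and $q(s)=\mu(s-\bar s)$. Then $\|m-g(s)-q(s)\|\le2\eta$, and so
$$\begin{aligned}\gamma&\ge\min_{s\in T}\big\{\tfrac12\|q(s)\|^2-2\eta\|q(s)\|\big\}\\&\ge\tfrac12(d-1)\mu^2-\tfrac12(\mu+2\eta)^2-2\mu\eta\sqrt{d-1}\\&\ge\tfrac12(d-2)\mu^2-4\sqrt d\,\mu\eta.\end{aligned}$$
The last step uses $\eta<\mu/\sqrt d$ and $d\ge3$. Proposition 1 completes the proof. ∎

## 6 Large deviation: lower bound

### 6.1 Planar squares

**Proof of Theorem 1.** Let $I(\varphi)<\infty$. Choose a deterministic $v$ for which (4) holds and $\frac12\int\|v\|^2dt=I(\varphi)$. By Lemmas 1 and 2, $x^{\varepsilon,v}\to\varphi$ uniformly, almost surely. Formula (8) gives
$$\limsup_{\varepsilon\to0}H^\varepsilon(h)\le I(\varphi)+h(\varphi).$$
Take the infimum over $\varphi$ and use (9). ∎

### 6.2 Arbitrary squares

For general $g$ we follow a path by means of the lasso diffusion with deterministic forcing, a device taken from [6]. Put $r(s)=g(s)+\mu s$. For $\sigma\in[-1,1]^d$, write $s\sim\sigma$ if $s\in\Sigma$ and $s_i=\sigma_i$ whenever $|\sigma_i|=1$. Define
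$$L(x,u)=\inf_{\sigma\in\operatorname{Sgn}(x)}\ \max_{s\sim\sigma}\|u+\mu\sigma-r(s)\|^2.$$

**Proposition 2.** *For every $A$ and $g$,*
$$\mathcal E(g)\le\frac12\sup_{x,u\in\mathbb R^d}\big\{L(x,u)-\operatorname{dist}(u,K(x))^2\big\}.$$

**Proof.** Let $I(\varphi)<\infty$, so that $\dot\varphi\in L^2$. Put $u=\dot\varphi-F(\varphi)$, and let $\sigma(t)\in\operatorname{Sgn}(\varphi(t))$ be measurable. Let $z$ be the strong solution [14] of
$$dz=\mu\{\sigma-\operatorname{sgn}(\varphi+z)\}dt+\varepsilon\,dw,\qquad z(0)=0.$$
Then $\xi=\varphi+z$ equals $x^{\varepsilon,v}$ for the control
$$v=\dot\varphi-F(\xi)+\mu\sigma-r(\operatorname{sgn}\xi).$$

The drift of $z_i$ is nonpositive when $z_i>0$ and nonnegative when $z_i<0$. Integrating from the last zero of $z_i$ gives $\sup|z_i|\le2\varepsilon\sup|w_i|$. Hence, almost surely, $\xi\to\varphi$ and
$$\mu\int_0^t\{(\operatorname{sgn}\xi)_i-\sigma_i\}\,dt'=\varepsilon w_i(t)-z_i(t)\to0,$$
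both uniformly in $t$. In particular $(\operatorname{sgn}\xi)_i\to\sigma_i$ weakly in $L^2$. Testing against $\sigma_i\mathbf 1_{\{|\sigma_i|=1\}}$ shows that $\operatorname{sgn}\xi(t)\sim\sigma(t)$ outside a set of times whose measure tends to zero.

For $\varepsilon\le1$ we have $\|v(t)\|\le\|\dot\varphi(t)\|+C(1+\sup\|w\|)$. So (8) and the reverse Fatou lemma give
$$\limsup_{\varepsilon\to0}H^\varepsilon(h)\le h(\varphi)+\frac12\int_0^1\max_{s\sim\sigma(t)}\|u(t)+\mu\sigma(t)-r(s)\|^2dt.$$
The maximum defining $L$ is continuous in $\sigma$ on each relatively open face of the cube. The infimum can therefore be restricted to rational $\sigma$, and a measurable $\sigma(t)$ can be chosen within any given error of it. Thus
$$\limsup_{\varepsilon\to0}H^\varepsilon(h)\le h(\varphi)+\frac12\int_0^1L(\varphi(t),u(t))\,dt.$$
Compare with (2), take the infimum over $\varphi$, and use (9). ∎

In the next two proofs we fix $x$ and $u$, and denote by $\pi$ the projection of $u$ on $K(x)$. We write $\pi=\mathbb Eg(S)$, where $S$ is a random element of $\Sigma(x)$. Any random vector $Y$ with mean $\pi$ satisfies
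$$\mathbb E\|u-Y\|^2=\operatorname{dist}(u,K(x))^2+\mathbb E\|Y-\pi\|^2.\tag{11}$$

**Proof of Theorem 2, part 3).** The normal jumps of (3) equal $2\mu$, and its squares in the coordinates $1,2$ are not planar. So part 1) applies.

For the upper estimate take
$$\sigma=(S_1,S_2,\mathbb ES_3,\dots,\mathbb ES_d),\qquad Y=-\mu\sigma+\eta S_1S_2e_3.$$
Then $\sigma\in\operatorname{Sgn}(x)$, and $r(s)=\eta S_1S_2e_3$ for every $s\sim\sigma$. Hence $L(x,u)\le\|u-Y\|^2$ for each outcome. Moreover $\mathbb EY=\pi$ and $\mathbb E\|Y-\pi\|^2\le2\mu^2+\eta^2$. Now (11) and Proposition 2 give $\mathcal E(g)\le\mu^2+\eta^2/2$. ∎

**Proof of Theorem 3, part 1).** Suppose first that $x=0$ and $u\in K(0)$. For $\sigma=\mathbb ES$ we have $u+\mu\sigma=\mathbb Er(S)$. Hence
$$L(0,u)\le4\eta^2\le(\mu\sqrt{d-1}+\eta)^2.$$

In all other cases one coordinate of $S$ is deterministic. This is clear if $x\ne0$. If $x=0$ and $\ell=u-\pi\ne0$, then $S$ almost surely maximizes $\ell\cdot g$ on $\Sigma$. Choose $i$ with $|\ell_i|\ge\|\ell\|/\sqrt d$. If $s_i\ell_i>0$, changing the sign of $s_i$ increases $\ell\cdot g(s)$ by at least $2\mu|\ell_i|-2\eta\|\ell\|>0$. So $S_i\ell_i<0$ almost surely.

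Taking $\sigma=S$ gives $L(x,u)\le\|u-g(S)\|^2$. By (11) and Minkowski's inequality,
$$L(x,u)-\operatorname{dist}(u,K(x))^2\le\mathbb E\|g(S)-\pi\|^2\le(\mu\sqrt{d-1}+\eta)^2.$$
Proposition 2 and $\eta<\mu/\sqrt d$ now yield
$$\mathcal E(g)\le\tfrac12(\mu\sqrt{d-1}+\eta)^2\le\tfrac12(d-1)\mu^2+\sqrt d\,\mu\eta.\qquad∎$$

## 7 Other formulations and remarks

a) *The criterion in terms of polytopes.* Let $g$ be close to the lasso and have planar squares. The proof of Lemma 2 shows that the $2d$ facets of $\Sigma$ are mapped into $2d$ hyperplanes, close to those bounding $[-\mu,\mu]^d$. Conversely, any such hyperplanes define each $g(s)$ as the intersection of $d$ of them. Every square then lies in $d-2$ independent hyperplanes and is planar. So, when $A$ has rank $d$, the maps near the lasso for which (2) always holds form a family with $2d^2$ parameters, inside a space of dimension $d2^d$.

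b) *Bounded data.* Let $A$ have rank $d$, and consider (3) with $0<\eta\le1$. Take
$$x^*=(0,0,1,\dots,1),\qquad\ell=e_3,\qquad q(s)=\mu(s_1,s_2,0,\dots,0),$$
let $m$ be the midpoint of $g(T)$, and let $\tau=\mu^2/2$. On $T$ the vectors $a(s)$ do not depend on $\eta$, so neither does $W$. Outside $T$ they are bounded and satisfy $\ell\cdot a(s)=-2\eta$. Thus (10) holds with $k=C/\eta$, where $C=C(d,\mu)\ge1$.

Since $\mathcal H(a,W/k)\le\mathcal H(a,W)/k$, we may repeat the proof of Proposition 1 with $W/k$ in place of $W$ and with $F(x^*)=-m-e_3$. The vector $y$ can then be kept bounded as $\eta\to0$. We obtain $I(x^*)=\frac12$, while (7) holds with
$$\lambda=\frac12+\frac{\mu^2\eta}{2C}.$$

c) *Sign constraints.* In [4] and [6] the velocities being mixed are required to point towards the discontinuity. This requirement does not repair (2). For the map (3) and the constant paths above, the optimal mixture uses the velocities $\mp\mu(1,1,0,\dots,0)$ on the orthants $s_1=s_2=\pm1$. Both already point towards the corner.

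d) *Dominance cannot simply be dropped from Theorem 1.* Let $d=2$ and let $A$ have rank $2$. Put $g(1,-1)=(\frac12,-\frac12)$, and $g(s)=-s$ at the three other vertices. The only square is planar, and all normal jumps are positive. Yet Proposition 1, with $x^*=m=0$, $\ell=(-1,1)$ and $q(s)=s$, gives $\mathcal E(g)\ge1$. We do not determine which planar maps outside the dominant cone satisfy $\mathcal E(g)=0$.
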